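\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}{Problem}[section]
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\RN}{\mathbf R^{\mathbf N}}
\newcommand{\Aff}{\operatorname{Aff}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[On strong objective estimates]{On the existence of strong objective consistent estimates and a Steinhaus dichotomy for isometries of separable Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A consistent estimate on a Polish group with an invariant metric is strong objective if its fibres are Haar ambivalent and are congruent up to Haar null sets. Kintsurashvili, Kiria and Pantsulaia asked whether every non-locally-compact group of this kind carries such an estimate with continuum many parameters. We prove that it does whenever its affine isometries are uncountable modulo compact perturbations. For infinite-dimensional separable real Banach spaces with the norm metric we find a necessary and sufficient condition. It comes from a dichotomy: either the Steinhaus theorem holds for the whole isometry group, or a Borel set that is not Haar null has continuum many disjoint congruent copies. If the space does not contain $c_0$, the condition is that the linear isometries be uncountable modulo finite rank operators. For separable reflexive spaces and for $\RN$ this criterion holds for every compatible invariant metric. It follows that on the Gowers--Maurey space the question has a negative answer for all such metrics.
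\end{abstract}

\maketitle

\section{Introduction}

Suppose that a parameter $\theta$ is recovered almost surely from an infinite sample $x$ by an estimate $\hat\theta(x)$. The fibre $\hat\theta^{-1}(\theta)$ is the set of samples on which the hypothesis $\theta$ is accepted. For standard estimates, such as the limit of the sample means, these sets are shy (Haar null) in the sense of Christensen \cite{Chr}. In the terminology of Kintsurashvili, Kiria and Pantsulaia \cite{KKP}, an estimate is \emph{objective} if no fibre is shy or has a shy complement. It is \emph{strong objective} if, in addition, any fibre is carried onto any other, up to a shy set, by an isometry of the sample space. In the absence of an invariant measure, this expresses that all hypotheses receive equal shares of the samples.

Using a theorem of Solecki \cite{Sol96}, they showed that objective estimates with continuum many parameters exist on every non-locally-compact Polish group with an invariant metric \cite[Theorem 6.19]{KKP}. They presented a strong objective one on $\RN$ with the Tychonoff metric \cite[Theorem 4.1]{KKP}, and asked whether one exists on every such group \cite[Problem 6.1 and Remark 6.18]{KKP}.

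The question amounts to finding continuum many congruent non-shy sets that are essentially disjoint. In $\RN$ the orthants will do, since sign changes permute them. Already in $\ell_2$ the orthants are shy \cite{Mat}. Translations are of no use in an abelian group: by Christensen's form of the Steinhaus theorem \cite{Chr}, a non-shy Borel set meets all its small translates in non-shy sets. So a norm whose only linear isometries are $\pm I$ \cite{Bel} gives a negative answer for that particular metric. This does not tell us which metrics give a positive answer, nor whether every group has one. We are not aware of earlier answers to these two questions. The closest work concerns translations; see the survey \cite{EN}, and \cite{Sol05} for the role of infinite conjugacy classes in products of countable groups.

We prove the following.
\begin{enumerate}
\item[(A)] Let $G$ be any Polish group with an invariant metric. Some closed set containing a left translate of every compact set has continuum many disjoint images under affine isometries if and only if the affine isometries are uncountable modulo compact perturbations (Theorem \ref{group}). In that case every consistent estimate with continuum many parameters, for measures carried by a common shy set, can be replaced by a strong objective one.
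\item[(B)] On an infinite-dimensional separable real Banach space with the norm metric, strong objective estimates with uncountably many parameters exist if and only if the Steinhaus theorem fails for the isometry group. This happens if and only if the linear isometries are uncountable modulo an explicit operator ideal. When the space does not contain $c_0$, the ideal of finite rank operators may be used (Theorem \ref{main}).
\item[(C)] On separable reflexive spaces and on $\RN$, the finite rank criterion holds for every compatible invariant metric (Theorem \ref{allmetrics}). There is a non-locally-compact abelian Polish group on which, for every compatible invariant metric, all strong objective estimates have countably many parameters (Theorem \ref{never}).
\end{enumerate}

Section 2 fixes the notation and reduces the statistical question to a geometric one. Section 3 proves (A). Section 4 introduces the operator ideal and proves a Steinhaus theorem for isometries. Sections 5 and 6 prove (B) and (C).

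\section{Auxiliary notions and facts on shy sets, estimates and total variation}

Throughout, $G$ is a Polish group with identity $e$ and a compatible two-sided invariant metric $\rho$, which is necessarily complete. We write $B_r$ for the closed ball of radius $r$ about $e$. Linear spaces are real and isometries are surjective. For the theorems of Pettis, Kuratowski--Ulam and Lusin--Souslin we refer to \cite{Kec}.

A Borel set $A\subseteq G$ is \emph{shy} if some Borel probability measure vanishes on all sets $gAh$. Subsets of such sets are also called shy. The shy sets form a $\sigma$-ideal \cite{EN}, which contains the compact sets if $G$ is not locally compact \cite{Dou}. A set containing a left translate of every compact set is not shy. A Borel set is \emph{Haar ambivalent} if neither it nor its complement is shy.

\begin{defn}[\cite{KKP}]
A \emph{statistical structure} is a family $(\mu_\theta)_{\theta\in\Theta}$ of Borel probability measures on $G$. A \emph{consistent estimate} is a map $\hat\theta:G\to\Theta$ with Borel fibres such that $\mu_\theta(\hat\theta^{-1}(\theta))=1$ for all $\theta$. It is \emph{strong objective} if its fibres are Haar ambivalent and, for all $\theta,\theta'$, the set $\phi(\hat\theta^{-1}(\theta))\triangle\hat\theta^{-1}(\theta')$ is shy for some isometry $\phi$ of $G$.
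\end{defn}

We say that the structure is \emph{carried by a shy set} if one shy Borel set has full measure for all $\mu_\theta$. In a non-locally-compact group this holds under the hypothesis of \cite[Theorem 6.21]{KKP}, that some fibre of a consistent estimate has a shy complement: add to that complement a $\sigma$-compact carrier of the one remaining measure.

An isometry $\gamma$ is \emph{affine} if $\gamma(xy)=\gamma(x)\dot\gamma(y)$ for an automorphism $\dot\gamma$. Affine isometries preserve shyness. Under pointwise convergence they form a Polish group $\Aff(G,\rho)$, and those fixing $e$ form the closed subgroup $\Aut(G,\rho)$.

\begin{defn}
Let $\Gamma$ be a closed subgroup of $\Aff(G,\rho)$. It has the \emph{packing property} if there are a non-shy Borel set $A$ and a Cantor set $C\subseteq\Gamma$ such that the sets $\gamma A$, $\gamma\in C$, are pairwise disjoint. It has the \emph{Steinhaus property} if, for every non-shy Borel set $A$, the set $\gamma A\cap A$ is non-shy for all $\gamma$ in a neighbourhood of the identity of $\Gamma$.
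\end{defn}

\begin{lem}\label{stat}
Let $G$ be non-locally-compact.

{\rm(i)} Suppose that $\Aff(G,\rho)$ has the packing property. Then every structure with $\operatorname{card}\Theta=2^{\aleph_0}$ which has a consistent estimate and is carried by a shy set has a strong objective consistent estimate. Such structures exist.

{\rm(ii)} Suppose that all isometries are affine and that $\Aff(G,\rho)$ has the Steinhaus property. Then every structure with a strong objective consistent estimate has a countable parameter set.
\end{lem}

\begin{proof}
(i) Let $A$ and $C=\{\gamma_\theta:\theta\in\Theta\}$, enumerated bijectively, witness the packing property. The set $CA=\bigcup_\theta\gamma_\theta A$ is Borel, being an injective continuous image of $C\times A$. Let $S$ be the shy carrier. Keep the given estimate on $S$, give it the value $\theta$ on $\gamma_\theta A\setminus S$, and define it on $G\setminus(S\cup CA)$ by any injection into $\Theta$. The result is a consistent estimate whose fibre over $\theta$ differs from $\gamma_\theta A$ by a shy set. Hence it is strong objective. For the last assertion take the Dirac measures at the points of a Cantor set.

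(ii) Let $A$ be one fibre, and let $\phi_\theta$ carry it to the fibre over $\theta$ up to a shy set. Then $\phi_\theta^{-1}\phi_{\theta'}A\cap A$ is shy for $\theta\ne\theta'$. Thus the $\phi_\theta$ are distinct and form a discrete, hence countable, subset of $\Aff(G,\rho)$.
\end{proof}

For Borel probability measures on a separable complete metric linear space, put
\[
\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|,\qquad d_\mu(v)=\|\mu*\delta_v-\mu\|.
\]
We write $T\mu$ for the image of $\mu$ under a map $T$. The function $d_\mu(v)$ is even and subadditive in $v$, convex in $\mu$, and lower semicontinuous in each variable. In particular it is subadditive along convergent series. Also $d_{\mu*\nu}\le d_\mu$, and $d_{T\mu}(Tv)\le d_\mu(v)$ for continuous linear $T$. Finally,
\begin{equation}\label{sep}
d_\mu(v)>1-\eta\ \Longrightarrow\ \mu(L)>1-\eta\ \text{ and }\ L\cap(L+v)=\emptyset\ \text{ for some compact }L.
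\end{equation}
Indeed, if $\mu(H)-\mu(H+v)>1-\eta$, take $L$ inside $H\setminus(H+v)$.

The next lemma is the classical argument of Mineka \cite{Min}.

\begin{lem}\label{amp}
For every $\eta\in(0,\frac12]$ there is an integer $N(\eta)$, depending only on $\eta$, such that $d_\mu(v)\le1-\eta$ implies $d_{\mu^{*N(\eta)}}(v)\le\eta$.
\end{lem}

\begin{proof}
The measure $\sigma=\mu\wedge(\mu*\delta_{-v})$ has mass $m\ge\eta$, and $\mu\ge\sigma*b$, where $b=\frac12(\delta_0+\delta_v)$. So $\mu^{*N}$ is a mixture of probability measures $b^{*k}*\lambda_k$, with $k$ binomially distributed with parameters $N$ and $m$. It remains to note that $d_{b^{*k}}(v)\le2^{-k}\max_j\binom kj\to0$.
\end{proof}

\section{A construction of strong objective estimates in a Polish group with an invariant metric}

In this section $\Gamma$ is a closed subgroup of $\Aff(G,\rho)$. Put $\Delta_\gamma(x)=x^{-1}\gamma(x)$, so that
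\begin{equation}\label{coc}
\Delta_\gamma(xu)=u^{-1}\Delta_\gamma(x)\dot\gamma(u),\qquad
\Delta_{\beta\gamma}(x)=\Delta_\gamma(x)\Delta_\beta(\gamma x).
\end{equation}
Let $H_r$ be the set of $\gamma\in\Gamma$ for which $\Delta_\gamma(B_r)$ is totally bounded. By the first identity, $\Delta_\gamma$ is then totally bounded on every ball of radius $r$. By the second, $H_r$ is a subgroup. We call
\[
\Gamma_c=\bigcup_{r>0}H_r
\]
the group of \emph{compact perturbations of the identity}. For a linear isometry of a Banach space, $\gamma\in\Gamma_c$ means that $\gamma-I$ is a compact operator.

\begin{lem}\label{coll}
If $\Gamma_c$ has countable index, then there is $r>0$ such that $H_{2r}$ is open and $\bigcup_n\Delta_{\gamma_n}(B_r)$ is totally bounded whenever $\gamma_n\in H_{2r}$ tend to the identity.
\end{lem}

\begin{proof}
Some $H_{2r}$ is non-meagre. For $\eps>0$ and a finite subset $L$ of a fixed countable dense set, the set
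\[
M(L,\eps)=\{\gamma:\dist(\Delta_\gamma(x),L)\le\eps\text{ for all }x\in B_{2r}\}
\]
is closed. Hence $H_{2r}=\bigcap_k\bigcup_LM(L,1/k)$ is Borel, and it is open by the Pettis theorem.

Given $\eps$, some $M(L,\eps)$ has an interior point $\beta\in H_{2r}$. For large $n$ we have $\beta\gamma_n\in M(L,\eps)$ and $\gamma_nB_r\subseteq B_{2r}$. By \eqref{coc}, $\Delta_{\gamma_n}(B_r)$ then lies within $\eps$ of the totally bounded set $L\,\Delta_\beta(B_{2r})^{-1}$. The finitely many other sets $\Delta_{\gamma_n}(B_r)$ are totally bounded.
\end{proof}

When the index is uncountable, we need a single small element of $G$ on which many isometries disagree at once. The important point in the next lemma is that $\eps$ does not depend on how many there are.

\begin{lem}\label{key}
Suppose that $\Gamma_c$ has uncountable index. For every non-empty open $U\subseteq\Gamma$ and every $r>0$ there are $\eps>0$ and non-empty open $U^0,U^1\subseteq U$ with the following property. For every finite $L\subseteq G$ and all finite families of non-empty open sets $V_i\subseteq U^0$, $W_j\subseteq U^1$, there are $g\in B_r$, $\sigma_i\in V_i$ and $\tau_j\in W_j$ such that
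\begin{equation}\label{far}
\dist\big(\sigma_i(g)^{-1}\tau_j(g),L\big)>\eps\quad\text{for all }i,j.
\end{equation}
\end{lem}

\begin{proof}
Fix a free ultrafilter $\mathcal U$ on $\mathbf N$. For sequences $\mathbf x,\mathbf y$ in $G$ put
\[
D(\mathbf x,\mathbf y)=\inf_{a\in G}\lim_{\mathcal U}\rho(x_na,y_n)=\inf_{a\in G}\lim_{\mathcal U}\rho(a,x_n^{-1}y_n).
\]
This is a pseudometric with values in $[0,\infty]$. For a sequence $\tilde\sigma=(\sigma^n)_n$ in $\Gamma$, write $\tilde\sigma\to\sigma$ if it converges to $\sigma$ along $\mathcal U$. Such a sequence acts termwise on $G^{\mathbf N}$. It preserves $D$, because $\sigma^n(x_na)=\sigma^n(x_n)\dot\sigma^n(a)$ and $\dot\sigma^n(a)\to\dot\sigma(a)$. Elements of $\Gamma$ act as constant sequences.

As $\Gamma_c$ is not open, there are $\beta,\gamma\in U$ with $\beta^{-1}\gamma\notin\Gamma_c$. Choose $\mathbf g=(g_n)$ in $B_r$ so that the points $\Delta_{\beta^{-1}\gamma}(g_n)$ are uniformly separated. Then $c=D(\beta\mathbf g,\gamma\mathbf g)$ is finite and positive. Define
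\[
p(\sigma)=\inf_{\tilde\sigma\to\sigma}D(\mathbf g,\tilde\sigma\mathbf g),\qquad\text{so that}\qquad
p(\sigma^{-1}\tau)=\inf_{\tilde\tau\to\tau}D(\sigma\mathbf g,\tilde\tau\mathbf g).
\]
We have $p(\sigma^{-1})=p(\sigma)$ and $p(\sigma\tau)\le p(\sigma)+p(\tau)$.

The function $p$ is Borel. Indeed, for fixed $a$,
\[
\inf_{\tilde\sigma\to\sigma}\lim_{\mathcal U}\rho(g_na,\sigma^ng_n)=\sup_{V\ni\sigma\text{ open}}\ \lim_{\mathcal U}\ \inf_{\tau\in V}\rho(g_na,\tau g_n).
\]
The inequality $\ge$ is clear. For $\le$, let $t$ be the right side and let $(O_k)$ be a decreasing base at $\sigma$. Choose $\sigma^n\in O_k$ with $\rho(g_na,\sigma^ng_n)<t+1/k$, for the largest $k\le n$ for which this is possible. This $k$ exists for $\mathcal U$-most $n$ and tends to infinity along $\mathcal U$. The right side is lower semicontinuous in $\sigma$, and $p$ is its infimum over a countable dense set of $a$.

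\emph{Case 1: for some $\eps>0$ the set $\{(\sigma,\tau)\in U^2:p(\sigma^{-1}\tau)>\eps\}$ is non-meagre.} It is then comeagre in some open rectangle $U^0\times U^1\subseteq U^2$. A generic point of $\prod V_i\times\prod W_j$ satisfies $D(\sigma_i\mathbf g,\tau_j\mathbf g)\ge p(\sigma_i^{-1}\tau_j)>\eps$ for all $i,j$. Hence \eqref{far} holds with $g=g_n$ for $\mathcal U$-most $n$.

\emph{Case 2: the set $Z=\{(\sigma,\tau)\in U^2:p(\sigma^{-1}\tau)>0\}$ is meagre.} By the Kuratowski--Ulam theorem the Borel subgroup $p^{-1}(0)$ is non-meagre, hence clopen. So $Z$ is open, and therefore empty. Take $U^0=U^1=U$ and $\eps=c/3$. Since $Z=\emptyset$, there are sequences $\tilde\sigma_i$ and $\tilde\tau_j$, converging to points of $V_i$ and $W_j$, with
\[
D(\beta\mathbf g,\tilde\sigma_i\mathbf g)<c/3,\qquad D(\gamma\mathbf g,\tilde\tau_j\mathbf g)<c/3.
\]
Then $D(\tilde\sigma_i\mathbf g,\tilde\tau_j\mathbf g)>\eps$. For $\mathcal U$-most $n$, the $n$-th terms of $\mathbf g$, $\tilde\sigma_i$, $\tilde\tau_j$ are as required.
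\end{proof}

\begin{thm}\label{group}
Let $\Gamma$ be a closed group of affine isometries of a Polish group $G$ with an invariant metric.

{\rm(i)} If $\Gamma_c$ has uncountable index, there are a closed set $A$ containing a left translate of every compact set, and a Cantor set $C\subseteq\Gamma$, such that the sets $\gamma A$, $\gamma\in C$, are pairwise disjoint. In particular the conclusion of Lemma \ref{stat}{\rm(i)} holds.

{\rm(ii)} If $\Gamma_c$ has countable index, every set $A$ containing a left translate of every compact set meets $\gamma A$ for all $\gamma$ near the identity. So every disjoint family of $\Gamma$-images of $A$ is countable.
\end{thm}

\begin{proof}
(i) Here $G$ is not locally compact, since $\Gamma_c\neq\Gamma$, and $\Gamma$ has no isolated points. Fix finite sets $L_0\subseteq L_1\subseteq\cdots$ with dense union in $G$.

{\bf Step 1. The Cantor set.} We maintain a finite family of non-empty open subsets of $\Gamma$, called cells, starting from the single cell $\Gamma$. Put $r_0=1$.

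At stage $k$, take a cell $U$ produced by the fewest splittings. Lemma \ref{key}, applied to $U$ and $r_k$, gives $\eps_k,U_k^0,U_k^1$. Its conclusion passes to smaller open sets, so we may assume that $U_k^0,U_k^1$ have disjoint closures inside $U$. Replace $U$ by these two cells, and put $r_{k+1}=\min(r_k,\eps_k)/40$.

Next, for each $l\le k$ in turn, apply the property of $U_l^0,U_l^1$ to $L_k$ and to the current cells inside $U_l^0$ and $U_l^1$. Shrink these cells so that \eqref{far} holds for all their elements, with the $g$ just obtained. Finally shrink all cells so that their closures lie in the previous cells and their diameters, in a complete metric on $\Gamma$, are at most $2^{-k}$.

The cells determine a Cantor set $C$. The sets $C_k^i=C\cap U_k^i$ are compact, and any two points of $C$ lie on different sides of some pair $(C_k^0,C_k^1)$. Every compact set lies within $\eps_k/2$ of $L_n$ for large $n$. So for every $k$ and every compact $L\subseteq G$ there is $g\in B_{r_k}$ with
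\begin{equation}\label{far2}
\dist(\beta(g)^{-1}\gamma(g),L)>\eps_k/2\quad(\beta\in C_k^0,\ \gamma\in C_k^1),\qquad\dist(g,L)>\eps_k/4.
\end{equation}
To get the second inequality, add to $L$ its image under one of the $2$-Lipschitz maps $x\mapsto\beta(x)^{-1}\gamma(x)$ and use the first.

{\bf Step 2. The set $A$.} Here we adapt Solecki's construction \cite{Sol96}. Fix $k$. We choose $g_n\in B_{r_k}$ recursively so that
\begin{equation}\label{apart}
\rho(\beta(g_nu),\gamma(g_mv))>\eps_k/4\qquad(\beta\in C_k^0,\ \gamma\in C_k^1,\ u\in L_n,\ v\in L_m)
\end{equation}
for all $m,n$. If $m=n$, the left side equals $\rho(\beta(g_n)^{-1}\gamma(g_n),\dot\beta(u)\dot\gamma(v)^{-1})$. If $m<n$, it equals $\rho(g_n,(\beta^{-1}\gamma)(g_mv)u^{-1})$, and the case $m>n$ is symmetric. In both expressions the second argument ranges over a compact set known before $g_n$ is chosen. So \eqref{far2} supplies $g_n$.

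Let $A_k=\{x:\dist(x,\bigcup_ng_nL_n)\le\eps_k/10\}$ and $A=\bigcap_kA_k$. By \eqref{apart}, $C_k^0A_k\cap C_k^1A_k=\emptyset$. Hence the sets $\gamma A$, $\gamma\in C$, are disjoint.

Let $K$ be compact. For large $n$ it lies within $\eps_k/20$ of $L_n$, and then $A_k$ contains the closed $\eps_k/20$-neighbourhood of $g_nK$. So we can choose $h_k\in B_{r_k}$ recursively such that $A_k$ contains the closed $\eps_k/20$-neighbourhood of $h_k\cdots h_0K$. Since $\sum_{l>k}r_l\le\eps_k/20$, the limit $h=\lim_kh_k\cdots h_0$ exists and $hK\subseteq A$.

(ii) Take $r$ from Lemma \ref{coll}, and let $\gamma_n\in H_{2r}$ tend to the identity. Cover $G$ by balls $B_ru_m$, $m\ge1$. By Lemma \ref{coll} and \eqref{coc}, the closure $K_m$ of $\bigcup_n\Delta_{\gamma_n}(B_ru_m)$ is compact. So is $K=\{e\}\cup\bigcup_m(K_m\cap B_{1/m})$. Choose $g$ with $gK\subseteq A$, and $m$ with $g\in B_ru_m$. For large $n$ we have $\Delta_{\gamma_n}(g)\in K_m\cap B_{1/m}$. Thus both $g$ and $\gamma_n(g)=g\Delta_{\gamma_n}(g)$ belong to $A$.
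\end{proof}

\begin{ex}
Part (i) applies to every infinite-dimensional separable complex Banach space, viewed as a real space, because distinct unimodular scalars differ by an invertible operator. Through sign changes it applies to every infinite-dimensional space with a $1$-unconditional basis, including $\ell_2$.
\end{ex}

\begin{ex}
Let $G=H^{\mathbf N}$, where the countable group $H$ has an element $h$ with an infinite conjugacy class, and let $\Gamma$ consist of the left translations. For the translation by $a$ we have $\Delta(x)=x^{-1}ax$. Two elements of $\{e,h\}^{\mathbf N}$ that differ infinitely often therefore lie in different cosets of $\Gamma_c$. So $G$ carries strong objective estimates with continuum many parameters for \emph{every} compatible invariant metric.
\end{ex}

\section{On masked operators and a Steinhaus theorem for isometries}

Theorem \ref{group}(ii) does not cover all non-shy sets. To reach them we need almost invariant measures. For a group $\Gamma$ of linear isometries, let $\Gamma^+$ be the group of all maps $x\mapsto\gamma x+b$ with $\gamma\in\Gamma$. The next proof builds on Christensen's infinite convolution argument \cite{Chr}.

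\begin{lem}\label{stein}
Let $X$ be a separable complete metric linear space with an invariant metric, and let $\Gamma$ be a closed group of linear isometries. Suppose that there is $r>0$ such that, for every $\eps>0$ and all $\gamma\in\Gamma$ sufficiently close to $I$, some probability measure $\nu$ on $B_\eps$ satisfies $d_\nu\le\eps$ on $(\gamma-I)B_r$. Then $\Gamma^+$ has the Steinhaus property.
\end{lem}

\begin{proof}
Otherwise there are a non-shy Borel set $A$ and maps $\phi_nx=\gamma_nx+b_n$, $n\ge1$, tending to the identity, with $\phi_nA\cap A$ shy. Removing these shy sets from $A$, we may assume that $\phi_nA\cap A=\emptyset$.

After passing to a subsequence, there are probability measures $\nu_n$ on $B_{2^{-n}r}$ with $d_{\nu_n}\le1/n$ on $(\gamma_n-I)B_r$ and at the vectors $\gamma_n^{-k}b_n$, $0\le k<n$. To accommodate such a vector $v$, convolve with the uniform measure on $\{0,v,\dots,(n-1)v\}$. Put $\mu_n=\frac1n\sum_{k<n}\gamma_n^k\nu_n$. Since $(\gamma_n-I)B_r$ is $\gamma_n$-invariant,
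\[
\|\gamma_n\mu_n-\mu_n\|\le1/n,\qquad d_{\mu_n}\le1/n\ \text{ on }\ (\gamma_n-I)B_r\cup\{b_n\}.
\]

Let $\xi_n$ be independent with laws $\mu_n$. As $A$ is not shy, there is $a$ such that the law $\lambda$ of $\xi=a+\sum\xi_n$ gives positive measure to a compact set $K\subseteq A$. Choose an integer $m\geq1$ with $a/m\in B_r$. The vector $y_n=\xi-\xi_n$ is independent of $\xi_n$, it is a sum of $m+1$ elements of $B_r$, and
\[
\phi_n\xi=y_n+\gamma_n\xi_n+(\gamma_n-I)y_n+b_n.
\]
Conditioning on $y_n$ gives $\|\phi_n\lambda-\lambda\|\le(m+3)/n$. Hence $\lambda(\phi_nK)\to\lambda(K)$. Take an open set $O\supseteq K$ with $\lambda(O)<\frac32\lambda(K)$. For large $n$ it contains the disjoint sets $K$ and $\phi_nK$, which is a contradiction.
\end{proof}

For the rest of this section $X$ is a separable Banach space. We write $B$ for the closed unit ball of the space under consideration.

\begin{defn}
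A bounded operator $T$ on $X$ is \emph{masked} if there is a Borel probability measure $\mu$ on $X$ with $\sup_{x\in B}d_\mu(Tx)<1$.
\end{defn}

In statistical terms, some additive noise keeps the error of every test of the signal $0$ against a signal $Tx$, $x\in B$, bounded away from zero. Finite rank operators are masked by Gaussian noise. By conditioning on a large compact set $K$, we may take $\mu$ to be supported in $K$. Then $TB\subseteq K-K$, so masked operators are compact.

For $V\subseteq X$, let $w(V)\in[0,\infty]$ be the infimum of all $R$ such that some compactly supported probability measure $\mu$ on $RB$ has $d_\mu\le\frac12$ on $V$. Lemma \ref{amp} has two consequences, for $0<\eta\le\frac12$.
\begin{enumerate}
\item[(W1)] If $w(V)<R$, some compactly supported probability measure $\mu$ on $N(\eta)RB$ has $d_\mu\le\eta$ on $V$.
\item[(W2)] If $w(V)>N(\eta)R$, every compactly supported probability measure $\mu$ on $RB$ has $d_\mu(v)>1-\eta$ for some $v\in V$.
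\end{enumerate}
Thus $T$ is masked if and only if $w(TB)<\infty$. With $\kappa=N(\frac14)$ we have
\[
w(V+V')\le\kappa\big(w(V)+w(V')\big),\qquad w(TV)\le\|T\|w(V).
\]
So the masked operators form a two-sided ideal, which does not change under equivalent renorming. For finite $V$, convolving the measures $\frac12(\delta_0+\delta_v)$ gives $w(V)\le\sum_{v\in V}\|v\|$.

For a finite-dimensional subspace $F$, let $Q_F:X\to X/F$ be the quotient map. Put
\[
q(T)=\sup\{w(TS):S\subseteq B\text{ finite}\},\qquad\bar q(T)=\inf_Fq(Q_FT)\le q(T).
\]
Then $q(T+T')\le\kappa(q(T)+q(T'))$ and $q(T_1TT_2)\le\|T_1\|q(T)\|T_2\|$. The same inequalities hold for $\bar q$.

\begin{lem}\label{gauge}
{\rm(i)} If $T_n\to T$ pointwise, then $q(T)\le\kappa\sup_nq(T_n)$.

{\rm(ii)} $w(TK)\le\kappa q(T)$ for every compact $K\subseteq B$.

{\rm(iii)} $T$ is masked if and only if $q(T)<\infty$ and $\bar q(T)=0$. In that case $w(TB)\le7\kappa q(T)$.
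\end{lem}

\begin{proof}
(i) For finite $S$ we have $TS\subseteq T_nS+(T-T_n)S$ and $w((T-T_n)S)\to0$.

(ii) Let $R>q(T)$ and $\eta_k=2^{-k-2}$ for $k\ge0$. Given any positive numbers $t_1,t_2,\dots$, successive finite nets of $K$ provide finite sets $S_0\subseteq B$ and $S_k\subseteq t_kB$ such that every point of $K$ is a sum $\sum_{k\ge0}x_k$ with $x_k\in S_k$. Apply (W1) to each $TS_k$ with $\eta_k$, and convolve the resulting measures. This gives $w(TK)\le\kappa R+R\sum_{k\ge1}N(\eta_k)t_k$, and the last sum can be made arbitrarily small.

(iii) If $T$ is masked, then $q(T)\le w(TB)<\infty$. Also $\bar q(T)=0$, because a compact support lies arbitrarily close to a finite-dimensional subspace.

Conversely, let $R>q(T)$ and $\bar q(T)=0$. Keep $\eta_k$ as above and put $t_k=2^{-k}\kappa R$ for $k\geq0$. Choose finite-dimensional subspaces $\{0\}=F_0\subseteq F_1\subseteq\cdots$ whose quotient maps $Q_k$ satisfy $N(\eta_k)q(Q_kT)<t_k$. Fix Borel right inverses $s_k$ of $Q_k$ with $\|s_k(z)\|\le2\|z\|$.

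Let $S\subseteq B$ be finite. By (W1) there are independent random vectors $z_k\in X/F_k$ with $\|z_k\|\le t_k$, whose laws satisfy $d\le\eta_k$ on $Q_kTS$. Let $z_k'$ be the image of $z_k$ in $X/F_{k+1}$, and put
\[
y=z_0-\sum_{k\ge0}s_{k+1}(z_k'-z_{k+1}).
\]
The $k$-th summand has norm at most $3t_k$. After applying $Q_m$, the term $z_0$ and the first $m$ summands telescope to $z_m$. So $y$ takes values in
\[
K=\{x:\|Q_mx\|\le7t_m\text{ for all }m\ge0\},
\]
a compact subset of $7\kappa RB$ that does not depend on $S$. Adding $Q_kv$ to every $z_k$ adds $v$ to $y$. Hence the law of $y$ satisfies $d\le\sum\eta_k=\frac12$ on $TS$. By lower semicontinuity and weak compactness of the probability measures on $K$, one measure works for all $S$.
\end{proof}

\section{On strong objective estimates in separable Banach spaces}

In this section $X$ is an infinite-dimensional separable Banach space, and $\Gamma$ is a closed group of linear isometries of $X$. Let $\Gamma_f\subseteq\Gamma_m\subseteq\Gamma_c$ be the subgroups of those $\gamma$ for which $\gamma-I$ has finite rank, is masked, or is compact, respectively. For related results on isometries of this form see \cite{FR}.

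\begin{lem}\label{norm}
Suppose that $\Gamma_c$ has countable index. Then $\Gamma_c$ is open, and the topology of $\Gamma$ is that of the operator norm. If moreover $X$ does not contain an isomorphic copy of $c_0$, then $\Gamma_c=\Gamma_f$.
\end{lem}

\begin{proof}
Openness follows from Lemma \ref{coll}. Let $\gamma_n\to I$ and $T_n=\gamma_n-I$. By the same lemma, the sets $T_nB$ eventually lie in one compact set. On that set $T_n\to0$ uniformly, so $\|T_n^2\|\to0$. The identity $\gamma_n^k-I=kT_n+\sum_{j<k}(\gamma_n^j-I)T_n$ gives $k\|T_n\|\le2+k^2\|T_n^2\|$ for all $k$. Hence $\|T_n\|\to0$.

For the last assertion we use the theorem of Kadets \cite{Kad}: if $X$ does not contain $c_0$, a bounded primitive of an almost periodic function $\mathbf R\to X$ is almost periodic. Let $\gamma=I+T\in\Gamma_c$ and $x\in X$. The points $y_n=\gamma^nTx=T\gamma^nx$, $n\in\mathbf Z$, form a relatively compact orbit of an isometry. So their piecewise linear interpolation is almost periodic. Its integral from $0$ to $n$ is $\gamma^nx-x+\frac12(y_n-y_0)$, which is bounded. By the theorem of Kadets, the orbit of $x$ is relatively compact.

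The closed group generated by $\gamma$ is therefore compact, and hence compact in norm. Apply the mean ergodic theorem to multiplication by $\gamma$ on the space of operators. The averages $J_k=\frac1k\sum_{j<k}\gamma^j$ converge in norm to a projection $P$ with $TP=PT=0$. For large $k$, the restriction of $I-J_k$ to $\ker P$ is both invertible and compact. So $\ker P$ is finite-dimensional and $T=T(I-P)$ has finite rank.
\end{proof}

By Theorem \ref{group}(ii), a packing under $\Gamma_c$ cannot come from a set containing translates of all compact sets. The next lemma builds a non-shy set by separating one measure at a time.

\begin{lem}\label{glue}
Let $C\subseteq\Gamma_c$ be a Cantor set in the operator norm. Let $(C_n^0,C_n^1)$, $n\geq0$, be pairs of compact subsets of $C$ such that any two points of $C$ lie on different sides of some pair. Let $\alpha_n\in(0,1)$ be summable. Assume:
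\begin{enumerate}
\item[(S)] for every $n$, every $r>0$ and every compactly supported probability measure $\mu$, there are $g\in rB$ and a Borel set $E$ with $\mu(E)>1-\alpha_n$ and $C_n^0(E+g)\cap C_n^1(E+g)=\emptyset$.
\end{enumerate}
Then $\Gamma$ has the packing property.
\end{lem}

\begin{proof}
Fix $n$ and $r$. List all pairs $(P_j,r_j)$, where $P_j$ is a finite subset of a fixed countable dense set and $r_j\in(0,r/100)$ is rational, such that
\[
C_n^0(P_j+4r_jB)\cap C_n^1(P_j+4r_jB)=\emptyset.
\]
Choose $h_j\in rB$ recursively with
\[
\|\gamma h_j-h_j\|\le r_j\quad(\gamma\in C),\qquad\dist(h_j+CP_j,\,h_i+CP_i)>r/5\quad(i<j).
\]
This is possible. The operators $\gamma-I$ form a norm compact set of compact operators, so they all have norm at most $r_j/r$ on one subspace of finite codimension. The ball of radius $r$ in that subspace contains an infinite $r/2$-separated set, and only finitely many of its points lie within $r/5$ of a given compact set.

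Put $W_j(n,r)=h_j+P_j+3r_jB$, and write $r_j=r_j(n,r)$. For $\gamma\in C$ we have $\gamma W_j\subseteq h_j+\gamma(P_j+4r_jB)$. Therefore
\begin{equation}\label{W}
C_n^0W_j\cap C_n^1W_j=\emptyset,\qquad CW_i\cap CW_j=\emptyset\quad(i\ne j).
\end{equation}

A sequence of indices $(j_n)$ determines radii by $t_0=1$ and $t_{n+1}=\frac12r_{j_n}(n,t_n)$. Let $A$ be the union, over all such sequences, of $\bigcap_nW_{j_n}(n,t_n)$. By \eqref{W} the indices of a point are unique, so
\[
A=\bigcap_n\ \bigcup_{j_0,\dots,j_n}\ \bigcap_{m\le n}W_{j_m}(m,t_m)
\]
is Borel. Suppose that $\beta x=\gamma y$ with $x,y\in A$ and $\beta,\gamma\in C$. By induction, the second part of \eqref{W} shows that $x$ and $y$ have the same indices. By the first part, no pair separates $\beta$ from $\gamma$. Hence $\beta=\gamma$.

To see that $A$ is not shy, let $\mu$ be a probability measure. Start with a compact set $K_0$ of positive measure and with $u_0=0$. Given $K_n,u_n,t_n$, apply (S) with $r=t_n$ to the normalized restriction of $\mu$ to $K_n$, shifted by $u_n$. We get $g\in t_nB$ and a compact $K_{n+1}\subseteq K_n$ such that $\mu(K_{n+1})\ge(1-\alpha_n)\mu(K_n)$ and the two compact sets $C_n^i(K_{n+1}+u_n+g)$ are disjoint. Consequently
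\[
K_{n+1}+u_n+g\subseteq P_j+r_jB
\]
for some index $j=j_n$ in the list belonging to $(n,t_n)$. Put $u_{n+1}=u_n+g+h_j$. Then $u_n$ converges to some $u$, and $\|u-u_{n+1}\|\le4t_{n+1}=2r_{j_n}$. Thus $u+\bigcap_nK_n\subseteq A$, while $\mu(\bigcap_nK_n)>0$.
\end{proof}

\begin{thm}\label{dich}
Let $\Gamma$ be a closed group of linear isometries of an infinite-dimensional separable Banach space. If $\Gamma_m$ has countable index, then $\Gamma^+$ has the Steinhaus property. Otherwise $\Gamma$ has the packing property.
\end{thm}

\begin{proof}
If $\Gamma_c$ has uncountable index, so has $\Gamma_m$, and Theorem \ref{group} applies. Otherwise, by Lemma \ref{norm}, we may replace $\Gamma$ by its open subgroup $\Gamma_c$ and work with the operator norm. Consider the subgroup $\Gamma_q=\{\gamma:q(\gamma-I)<\infty\}$, which contains $\Gamma_m$.

{\bf Step 1.} \emph{If $\Gamma_q$ has uncountable index, then $\Gamma$ has the packing property.}

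Let $\beta,\gamma$ lie in different left cosets of $\Gamma_q$, so that $T=\beta-\gamma$ has $q(T)=\infty$. Let $R,r>0$ and $0<\eta\le\frac12$. We claim that there is $\delta>0$ such that every probability measure $\mu$ on $RB$ admits $g\in rB$ and a Borel set $E\subseteq RB$ with
\begin{equation}\label{robust}
\mu(E)>1-2\eta,\qquad\dist\big(\beta(E+g),\gamma(E+g)\big)\ge\delta.
\end{equation}

Choose a finite $S\subseteq rB$ with $w(TS)>N(\eta)(2R+1)$, and let $F$ be the span of $TS$. For $x\in X$, let $\pi(x)\in F$ be the barycentre of the measure on $F$ with Lebesgue density
\[
k_x(f)=\max\{0,\,1+\dist(x,F)-\|x-f\|\}.
\]
Then $\pi(x+f)=\pi(x)+f$ for $f\in F$, and $\|\pi(x)\|\le2\|x\|+1$. The map $\pi$ is Lipschitz on bounded sets, because $|k_x-k_y|\le2\|x-y\|$ and $k_x\ge\frac12$ on a ball of radius $\frac12$.

By (W2) and \eqref{sep}, every probability measure $\lambda$ on $F\cap(2R+1)B$ admits $g\in S$ and a relatively open $O\subseteq F$ with $\lambda(O)>1-\eta$ and $\dist(O,O+Tg)>0$. These measures form a weakly compact set, and the condition on $\lambda$ is open. So finitely many pairs $(g,O)$ suffice.

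Given $\mu$, choose one of these pairs for the image of $\frac12(\beta\mu+\gamma\mu)$ under $\pi$. Let $E=\{x\in RB:\pi(\beta x),\pi(\gamma x)\in O\}$, so that $\mu(E)>1-2\eta$. For $x,y\in E$ we have $\pi(\beta x+Tg)\in O+Tg$ and $\pi(\gamma y)\in O$. Since $\pi$ is Lipschitz, the norm of $\beta x+Tg-\gamma y=\beta(x+g)-\gamma(y+g)$ has a positive lower bound independent of $\mu$. This proves \eqref{robust}.

Now take finitely many $\gamma_i$ in distinct cosets, and $n\ge1$. Apply the claim to each pair in turn, with $R=n+1$ and with $\mu$ shifted by the vectors already chosen. Take the numbers $2\eta$ and the radii $r$ each with sum below $1/n$, and make the later radii sum to less than a quarter of each earlier $\delta$. We obtain neighbourhoods $V_i$ of $\gamma_i$ with this property: every probability measure $\mu$ on $nB$ admits $g\in\frac1nB$ and $E$ with $\mu(E)>1-1/n$ such that the sets $V_i(E+g)$ are pairwise disjoint.

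No non-empty open set is covered by finitely many cosets of $\Gamma_q$. So there is a Cantor scheme $(V_s)$, indexed by finite binary words, whose $n$-th level has this property for every $n\ge1$. Let $C$ be the resulting Cantor set. The pairs $(C\cap V_{s0},C\cap V_{s1})$ satisfy (S) with any prescribed errors, and Lemma \ref{glue} applies.

{\bf Step 2.} From now on $\Gamma_q$ has countable index. We show that
\begin{equation}\label{qcont}
q(\gamma-I)\to0\quad\text{as }\gamma\to I.
\end{equation}
By the Baire theorem and Lemma \ref{gauge}(i), $q(\gamma-I)$ is bounded on a non-empty open set $O$. It is then bounded, say by $M$, on the neighbourhood $O^{-1}O$ of $I$. In particular $\Gamma_q$ is clopen. Fix $k$. For $\gamma$ near $I$ we have $q(\gamma^k-I)\le M$, and $J=\frac1k\sum_{j<k}\gamma^j$ has an inverse of norm at most $2$. Since $\gamma-I=\frac1k(\gamma^k-I)J^{-1}$, we get $q(\gamma-I)\le2M/k$. This proves \eqref{qcont}.

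If $\gamma_n\in\Gamma_m$ tend to $\gamma$, then $\bar q(\gamma-I)\le\kappa q(\gamma-\gamma_n)\to0$. So $\Gamma_m$ is closed, by Lemma \ref{gauge}(iii). If it has countable index, it is open, and $w((\gamma-I)B)\le7\kappa q(\gamma-I)\to0$ as $\gamma\to I$. Then (W1) and Lemma \ref{stein} give the Steinhaus property.

{\bf Step 3.} It remains to prove the packing property when $\Gamma_m$ is not open. Put $\eta_n=4^{-n-3}$ and $N_n=N(\eta_n)$. For $\beta_n\in\Gamma_q\setminus\Gamma_m$ we have $\bar q(\beta_n-I)>0$. By \eqref{qcont} we can choose such $\beta_n$ tending to $I$ so fast that
\[
\sum_{m>n}\|\beta_m-I\|<\tfrac13\|\beta_n-I\|,\qquad
R_n:=\sum_{m>n}2^{m+1}\kappa N_m\,q(\beta_m-I)<\frac{\bar q(\beta_n-I)}{4N_n}.
\]
For a binary word $s$ of length $n$ put
\[
\gamma_s=\beta_0^{s_0}\cdots\beta_{n-1}^{s_{n-1}},\qquad T_s=\gamma_{s1}-\gamma_{s0}=\gamma_s(\beta_n-I).
\]
The limits of the $\gamma_s$ along infinite branches form a Cantor set $C$. Let $C_s$ be the part coming from the branches through $s$. We verify (S) for $(C_{s0},C_{s1})$ with error $8\eta_n$. These errors are summable over all $s$, so this suffices.

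Let $V\subseteq tB$ be compact. For every word $u$ of length $m>n$, Lemma \ref{gauge}(ii) and (W1) give a compactly supported measure on the ball of radius $2t\kappa N_mq(\beta_m-I)$ with $d\le\eta_m$ on $T_uV$. The convolution $\nu_V$ of all these measures is compactly supported in $tR_nB$. For $\gamma\in C_{si}$, the operator $\gamma-\gamma_{si}$ is a sum of operators $T_u$, at most one for each length $m>n$. Hence
\begin{equation}\label{chain}
d_{\nu_V}\big((\gamma-\gamma_{si})x\big)\le\tfrac1{16}\qquad(x\in V,\ \gamma\in C_{si},\ i=0,1).
\end{equation}

Let $r>0$, and let $\mu$ have compact support $K$. Put $\lambda=\frac12(\gamma_{s0}\mu+\gamma_{s1}\mu)$. Choose a finite-dimensional $F$ such that the support of $\lambda*\nu_K$ lies within $rR_n$ of $F$. Since $q(Q_FT_s)\ge\bar q(\beta_n-I)>4N_nR_n$, there is a finite $S\subseteq rB$ with $w(Q_FT_sS)>2rN_nR_n$.

Put $\nu=\nu_K*\nu_S$. The measure $Q_F(\lambda*\nu)$ is compactly supported in the ball of radius $2rR_n$. By (W2), $d_{\lambda*\nu}(T_sg)>1-\eta_n$ for some $g\in S$. By \eqref{sep} there is a compact $L$ with $(\lambda*\nu)(L)>1-\eta_n$ and $L\cap(L-T_sg)=\emptyset$. By the Markov inequality,
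\[
E=\{x\in K:\nu(L-\gamma_{si}x)\ge\tfrac34\text{ for }i=0,1\}
\]
has $\mu(E)>1-8\eta_n$.

Consider $f(y)=\nu(L+\gamma_{s0}g-y)$. For $x\in E$,
\[
f(\gamma_{s0}(x+g))=\nu(L-\gamma_{s0}x)\ge\tfrac34,\qquad
f(\gamma_{s1}(x+g))=\nu(L-T_sg-\gamma_{s1}x)\le\tfrac14.
\]
Moreover $|f(y)-f(y')|\le d_\nu(y-y')$ for all $y,y'$. Using \eqref{chain} for $V=K$ and for $V=S$, we find that $f\ge\frac58$ on $C_{s0}(E+g)$ and $f\le\frac38$ on $C_{s1}(E+g)$. So these two sets are disjoint.
\end{proof}

\begin{thm}\label{main}
Let $X$ be an infinite-dimensional separable real Banach space. Let $\rho$ be the norm metric, or any compatible invariant metric all of whose isometries are affine. The following are equivalent.
\begin{enumerate}
\item[(a)] Some statistical structure on $(X,\rho)$ with uncountably many parameters has a strong objective consistent estimate.
\item[(b)] Every structure with continuum many parameters which has a consistent estimate and is carried by a shy set has a strong objective one.
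\item[(c)] The isometry group of $(X,\rho)$ has the packing property.
\item[(d)] The isometry group of $(X,\rho)$ fails the Steinhaus property.
\item[(e)] The linear isometries of $(X,\rho)$ fall into uncountably many classes modulo masked operators.
\end{enumerate}
If $X$ does not contain $c_0$, then ``masked'' in {\rm(e)} may be replaced by ``finite rank'' or by ``compact''.
\end{thm}

\begin{proof}
Isometries of the norm are affine by the Mazur--Ulam theorem. The group $\Gamma=\Aut(X,\rho)$ is equicontinuous, hence bounded. So it is a closed group of isometries of the equivalent norm $\sup_{\gamma\in\Gamma}\|\gamma x\|$, and $\Gamma^+$ is the isometry group of $\rho$. Theorem \ref{dich} gives (d)$\Rightarrow$(e)$\Rightarrow$(c). Lemma \ref{stat} gives (c)$\Rightarrow$(b)$\Rightarrow$(a)$\Rightarrow$(d). The last sentence follows from Lemma \ref{norm} and the inclusions $\Gamma_f\subseteq\Gamma_m\subseteq\Gamma_c$.
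\end{proof}

\section{On arbitrary invariant metrics in reflexive spaces and in $\RN$}

The following extension of the Mazur--Ulam theorem goes back to Mankiewicz \cite{Man}. We include a proof, which uses the reflection argument of \cite{Vai}.

\begin{lem}\label{affine}
Let $X$ be a separable reflexive Banach space or $\RN$. Every isometry of a compatible invariant metric $\rho$ on $X$ is affine.
\end{lem}

\begin{proof}
Write $|y|=\rho(y,0)$. Fix $x\in X$ and $\eps>0$, and let $O$ be the orbit of $x$ under the isometries fixing $0$. This set is bounded. Indeed, a convex neighbourhood $W$ of $0$ contains the $\rho$-ball of radius $|x/m|$ for some $m$, and dividing the segment $[0,x]$ into $m$ equal parts shows that $O\subseteq mW$.

There is $u\in O$ such that $v,v'\in O$ and $v+v'=2u$ imply $|v-u|<\eps$. In a reflexive space, bounded sets are dentable. So $O$ has a slice $\{v\in O:f(v)>\sup_Of-\delta\}$, with $f\in X^*$, of arbitrarily small diameter, and we take $f(u)>\sup_Of-\delta/2$. In $\RN$, take $u$ almost maximizing $\sum_{i\le m}u_i^2$ for a large $m$, and use the parallelogram law.

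Let $\phi$ be an isometry, and put $\psi(y)=2u-y$ and $\psi'(y)=\phi(0)+\phi(2u)-y$. The isometry $\sigma=\phi^{-1}\psi'\phi\psi$ fixes $0$ and $2u$. Both $\sigma(u)$ and $\sigma(2u)-\sigma(u)$ are images of $u$ under isometries fixing $0$, so they lie in $O$. Their sum is $2u$. Hence
\[
|\phi(0)+\phi(2u)-2\phi(u)|=|\sigma(u)-u|<\eps.
\]
Choose an isometry $\beta$ with $\beta(0)=0$ and $\beta(u)=x$. Applying the last inequality to $\beta$ and to $\phi\beta$ gives $|\phi(0)+\phi(2x)-2\phi(x)|<2\eps$. As $\eps$, $x$ and $\phi$ were arbitrary, all isometries preserve midpoints.
\end{proof}

\begin{thm}\label{allmetrics}
Let $X$ be an infinite-dimensional separable reflexive real Banach space or $\RN$, and let $\rho$ be any compatible invariant metric. Each of the conditions {\rm(a)--(d)} of Theorem \ref{main} holds if and only if the linear isometries of $\rho$ fall into uncountably many classes modulo finite rank operators.
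\end{thm}

\begin{proof}
All isometries are affine by Lemma \ref{affine}. The reflexive case now follows from Theorem \ref{main}.

Let $X=\RN$ and $\Gamma=\Aut(X,\rho)$. Every ball $B_r$ contains a subspace $\{x:x_1=\dots=x_m=0\}$, and a linear map which is totally bounded on $B_r$ vanishes on that subspace. Conversely, a continuous finite rank operator is totally bounded on some ball. So $\gamma\in\Gamma_c$ if and only if $\gamma-I$ has finite rank. If $\Gamma_c$ has uncountable index, Theorem \ref{group} gives the packing property.

Otherwise, by Lemma \ref{coll}, there is one $m$ such that $\gamma-I$ depends only on $x_1,\dots,x_m$ for all $\gamma$ near $I$. Choose $r$ so that these coordinates are bounded by $1$ on $B_r$. Given $\eps$, let $\nu$ be the image under $\gamma-I$ of the uniform distribution on $[-m/\eps,m/\eps]^m\times\{0\}$. Then $d_\nu\le\eps$ on $(\gamma-I)B_r$, and $\nu(B_\eps)=1$ for $\gamma$ near $I$. By Lemma \ref{stein}, $\Gamma^+$ has the Steinhaus property. In both cases Lemma \ref{stat} completes the proof as before.
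\end{proof}

Gowers and Maurey \cite{GM1,GM2} constructed an infinite-dimensional separable reflexive real Banach space $X_{GM}$ on which every bounded operator has the form $\lambda I+S$, with $\lambda\in\mathbf R$ and $S$ strictly singular.

\begin{thm}\label{never}
The additive group of $X_{GM}$ is a non-locally-compact abelian Polish group with the following property. For every compatible invariant metric, the isometry group has the Steinhaus property, and every statistical structure with a strong objective consistent estimate has countably many parameters.
\end{thm}

\begin{proof}
By Lemma \ref{affine} and Theorem \ref{main}, it suffices to show that every linear isometry $\gamma$ of the metric equals $\pm I$ plus a compact operator. This is known for operators with $\sup_{n\in\mathbf Z}\|\gamma^n\|<\infty$ on such a space \cite{RR,FG}, and we recall the argument.

Write $\gamma=\lambda I+S$. Then $\lambda\neq0$ and $\gamma^n-\lambda^nI$ is strictly singular, so $|\lambda|^n\le\|\gamma^n\|$ for all $n\in\mathbf Z$. Hence $\lambda=\pm1$, and we may assume that $\lambda=1$. For complex $z\ne0$, the operator $S^2-2(\operatorname{Re}z)S+|z|^2I$ is Fredholm, being a strictly singular perturbation of an invertible operator. Its complexification is $(S-z)(S-\bar z)$. So the image of $\gamma$ in the Calkin algebra of the complexified space has spectrum $\{1\}$. By Gelfand's theorem \cite{Gel}, an element of a unital Banach algebra with spectrum $\{1\}$ and bounded positive and negative powers is the unit. Thus $S$ is compact.
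\end{proof}

\begin{rem}
By \cite[Theorem 6.19]{KKP}, some structure on $X_{GM}$ with continuum many parameters has an objective consistent estimate. It has no strong objective one, whichever compatible invariant metric is used. So the implication $\mathcal{SOCE}\to\mathcal{OCE}$ in \cite[Remark 6.11]{KKP} cannot be reversed.
\end{rem}

For a general group with an invariant metric, Theorem \ref{group} gives only a sufficient condition for the existence of strong objective estimates. Its converse part covers neither arbitrary non-shy sets nor non-affine isometries. We therefore close with the following question.

\begin{prob}
Let $G$ be a Polish group with an invariant metric. Does every closed subgroup of $\Aff(G,\rho)$ have either the Steinhaus property or the packing property?
\end{prob}

\end{document}
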